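\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{eg}{Example}
\newtheorem{defn}{Definition}

\newcommand{\pf}{\noindent{\sc Proof.}\ }
\newcommand{\epf}{\hfill$\dashv$\medskip}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Ax}{\mathbf{Ax}(\mathbb{A})}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Efin}{\textup{(E$_{\mathrm{def}}$)}}
\newcommand{\Ecl}{\textup{(E$_{\mathrm{cl}}$)}}
\newcommand{\E}{\textup{(E)}}
\DeclareMathOperator{\Th}{Th}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\cl}{cl}

\title{Many-Valued Coalgebraic Modal Logic:\\ When One-step Completeness Implies Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the algebras of truth values over which every one-step sound and complete coalgebraic modal logic, in the sense of Lin and Liau, is complete. Lin and Liau proved this transfer property for three kinds of finite algebras whose languages can test for each truth value, and asked what happens without such tests. We answer the question for all expansions of FL$_{ew}$-algebras, finite or infinite. When the propositional calculus is finitary, the transfer property holds if and only if every universally quantified equation is equivalent in the algebra to an equation. Thus it holds for every finite algebra with canonical constants, but fails for the three-element G\"odel algebra. In the absence of additional operations, the finite algebras with the property are exactly the direct powers of simple algebras in which all isomorphisms between subalgebras extend to automorphisms, and the continuous t-norms with the property are, up to isomorphism, exactly the {\L}ukasiewicz, G\"odel, and product t-norms. A stronger one-step condition with parameters implies completeness over every expansion of an FL$_{ew}$-algebra. We also characterize the finite algebras for which the transfer extends to global consequence from finitely many premises.
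\end{abstract}

\section{Introduction}
Coalgebraic modal logic, which goes back to Moss \cite{moss}, treats Kripke frames, neighborhood frames, and probabilistic systems uniformly as coalgebras for a set functor. In the predicate lifting approach of Pattinson \cite{pattinson}, many questions about the logic reduce to questions about a single transition step. The basic instance is completeness: a system of one-step rules that is sound and complete for one step is sound and complete for the whole language. Pattinson proved this by induction on modal depth, and Schr\"oder \cite{schroder} gave a proof by a finite model construction. An algebraic account appears in \cite{kkp}.

Many-valued modal logic replaces the two classical truth values by an algebra of truth degrees. Fitting \cite{fitting} used finite Heyting algebras, and Bou et al.\ \cite{bou} used finite residuated lattices. The principal infinite algebras of fuzzy logic are those given by continuous t-norms on $[0,1]$ \cite{hajek}. Modal logic over the {\L}ukasiewicz t-norm, for instance, is studied in \cite{ht}.

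The two subjects meet in the theory of many-valued predicate liftings \cite{bd,sp}. In this setting, Lin and Liau \cite{ll} proved that one-step soundness and completeness imply soundness and completeness. We call this the \emph{transfer property} of the algebra of truth values. Their theorem covers the finite {\L}ukasiewicz chains, finite FL$_{ew}$-algebras with valuation operations, and finite FL$_{ew}$-algebras with both canonical constants and the Baaz Delta. All these algebras are semi-primal. Kurz, Poiger, and Teheux \cite{kpt} later obtained completeness results over all semi-primal algebras with a bounded lattice reduct by lifting classical logics. Hansen and Poiger \cite{hp} derived strong completeness of iteration-free dynamic logics from one-step completeness under further conditions. The algebras in both of these completeness theorems are again finite. Lin and Liau asked whether their theorem extends to languages that cannot test for each truth value, and suggested that induction on modal depth might achieve this.

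We answer this question by giving a necessary and sufficient condition, with no restriction on the cardinality of the algebra or on its additional operations. The induction does work over every algebra if the one-step hypothesis allows propositional parameters outside the modalities (Theorem~\ref{thm:par}). The parameters can always be dispensed with exactly when the underlying logic can eliminate universal quantifiers from equations (Theorem~\ref{thm:main}). This criterion has the following consequences.
\begin{itemize}
\item For finite algebras, canonical constants alone suffice, whereas the Baaz Delta alone does not. The transfer property is decidable for finite algebras with finitely many operations (Corollary~\ref{cor:main} and Theorem~\ref{thm:fin}).
\item The finite FL$_{ew}$-algebras without additional operations that have the property admit a structural description (Theorem~\ref{thm:pure}).
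\item Among continuous t-norms, exactly the {\L}ukasiewicz, G\"odel, and product t-norms have the property, up to isomorphism (Theorem~\ref{thm:tnorm}).
\end{itemize}
For finite algebras we also find the exact condition for transfer to global consequence from finitely many premises, which is strictly stronger (Theorem~\ref{thm:global}). Throughout, one-step completeness is meant in the sense of \cite{ll}. Our negative results make no claim about the formulations used in \cite{hp,kpt}.

Sections~\ref{sec2} and \ref{sec3} fix the propositional and modal frameworks. Section~\ref{sec4} proves the criterion, and Section~\ref{sec5} applies it to finite algebras and continuous t-norms. Section~\ref{sec6} treats global consequence and finite models. Section~\ref{sec7} discusses the scope of the results, and an appendix gives two examples.

\section{Preliminaries on Many-Valued Logic}\label{sec2}
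We begin with the algebras of truth values. Standard facts about them can be found in \cite{gjko}.
\begin{defn}
An \emph{FL$_{ew}$-algebra} is an algebra $\langle A,\lor,\land,\to,\odot,0,1\rangle$ in which $\langle A,\lor,\land,0,1\rangle$ is a bounded lattice, $\langle A,\odot,1\rangle$ is a commutative monoid, and $u\odot v\le w$ iff $v\le u\to w$. An \emph{extended FL$_{ew}$-algebra} is an FL$_{ew}$-algebra with an arbitrary, possibly empty, family of additional finitary operations.
\end{defn}
From now on, $\A$ is an extended FL$_{ew}$-algebra with domain $A$ and $0\ne1$. Typical additional operations are the canonical constants $\bar c$ for $c\in A$, the valuation operations $\tau_c$ (the characteristic function of $\{c\}$), and the Baaz Delta $\Delta=\tau_1$.

The language $\cL$ consists of the terms of $\A$ over a countably infinite set $\mathsf P$ of variables. We write $\cL(X)$ for the formulas with variables in $X\subseteq\mathsf P$. The symbols $\top,\bot,\neg,\leftrightarrow$ have their usual meanings, and $\varphi^n$ is the $n$-th power under $\odot$. Since $u\leftrightarrow v=1$ iff $u=v$, every equation can be put in the form $\varphi=1$. We write $\Gamma\models_\A\varphi$ if every assignment that gives all members of $\Gamma$ the value $1$ also gives $\varphi$ the value $1$.

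We fix a set $\Ax$ of rule schemata for $\cL$, possibly with infinitely many premises, and denote its derivability relation by $\vdash$. Our standing assumption is that
\begin{center}
$\Gamma\vdash\varphi$ implies $\Gamma\models_\A\varphi$, and the converse holds for finite $\Gamma$.
\end{center}
We call $\Ax$ \emph{finitary} if each rule has finitely many premises, and \emph{strongly complete} if the converse holds for all $\Gamma$. Systems of each kind exist for every $\A$: take all valid rules with finitely many premises, or all valid rules. The usual calculi for {\L}ukasiewicz, G\"odel, and product logic are finitary examples \cite{hajek}.

We next recall some notions from universal algebraic geometry (see, e.g., \cite{tw}). For a formula $\varphi(\vec x)$ in $k$ variables and a relation $R\subseteq A^k$, put
\[
\Sol(\varphi)=\{\vec a\in A^k\mid\varphi(\vec a)=1\},\qquad
\Th(R)=\{\varphi(\vec x)\mid R\subseteq\Sol(\varphi)\},
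\]
and let $\cl(R)=\bigcap_{\varphi\in\Th(R)}\Sol(\varphi)$. We call $R$ \emph{definable} if $R=\Sol(\varphi)$ for some $\varphi$, and \emph{closed} if $R=\cl(R)$.

We write $\vec a\preceq\vec b$ if $\vec b\in\cl(\{\vec a\})$. Let $\langle\vec a\rangle$ be the subalgebra generated by $\vec a$. Then $\vec a\preceq\vec b$ holds iff some homomorphism $\langle\vec a\rangle\to\A$ sends $\vec a$ to $\vec b$, because both conditions say that $\varphi(\vec a)\mapsto\varphi(\vec b)$ is well defined. A closed relation that contains $\vec a$ contains every $\vec b$ with $\vec a\preceq\vec b$.

We say that $\A$ \emph{has a disjunction} if $\{(u,v)\mid u=1\text{ or }v=1\}$ is definable. In that case, finite unions of definable relations are definable. Every chain has the disjunction $x\lor y$, and every algebra with $\Delta$ has the disjunction $\Delta x\lor\Delta y$.

\begin{lem}[Closure Lemma]\label{lem:cl}
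Suppose that $\A$ has finitely many $k$-ary term functions, as is the case when $\A$ is finite. For $\vec a\in A^k$, let $e_{\vec a}$ be a formula for the meet of all term functions that have value $1$ at $\vec a$. Let $R\subseteq A^k$.
\begin{enumerate}
\item The relation $\cl(R)$ is defined by $\bigvee_{\vec a\in R}e_{\vec a}$, a join of finitely many distinct term functions.
\item If $\A$ has a disjunction, then $\cl(R)=\{\vec b\mid\vec a\preceq\vec b\text{ for some }\vec a\in R\}$.
\end{enumerate}
\end{lem}
\pf The join belongs to $\Th(R)$ and lies pointwise below every member of $\Th(R)$. This proves the first part, and shows in particular that $\Sol(e_{\vec a})=\{\vec b\mid\vec a\preceq\vec b\}$. Given a disjunction, the union of the finitely many sets $\Sol(e_{\vec a})$ with $\vec a\in R$ is definable. It lies between $R$ and $\cl(R)$, so it equals $\cl(R)$. \epf

The following conditions will govern the transfer property.
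\begin{defn}
For a formula $\varphi(\vec x,\vec y)$, with $\vec x$ of length $k$ and $\vec y$ of length $l$, let
\[
\forall\varphi=\{\vec a\in A^k\mid\varphi(\vec a,\vec c)=1\text{ for all }\vec c\in A^l\}.
\]
The \emph{elimination conditions} are the following statements about all such $\varphi$:
\begin{itemize}
\item \Efin: the relation $\forall\varphi$ is definable;
\item \E: $\Th(\forall\varphi)\vdash\varphi$, where $\Th(\forall\varphi)$ is written in the variables $\vec x$;
\item \Ecl: the relation $\forall\varphi$ is closed.
\end{itemize}
\end{defn}
To check \Efin{} it suffices to take $l=1$, since variables can be eliminated one at a time.

\begin{lem}\label{lem:E}
We have $\Efin\Rightarrow\E\Rightarrow\Ecl$. The first implication is an equivalence if $\Ax$ is finitary, and the second is an equivalence if $\Ax$ is strongly complete. All three conditions are equivalent if $\A$ is finite.
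\end{lem}
\pf If $\psi$ defines $\forall\varphi$, then $\psi\in\Th(\forall\varphi)$ and $\psi\models_\A\varphi$, so $\psi\vdash\varphi$. Conversely, a finitary derivation of $\varphi$ from $\Th(\forall\varphi)$ uses finitely many premises, and their conjunction defines $\forall\varphi$. The claims about the second implication hold because $\Th(\forall\varphi)\models_\A\varphi$ says precisely that $\cl(\forall\varphi)\subseteq\forall\varphi$. For finite $\A$, closed relations are definable by Lemma~\ref{lem:cl}. \epf

\section{Many-Valued Coalgebraic Modal Logic}\label{sec3}
We use the framework of \cite{ll}, with $\A$ now arbitrary.

\subsection{Syntax}
Let $T$ be a set functor. We assume that $TS\neq\emptyset$ whenever $S\ne\emptyset$, since otherwise there are no models.
\begin{defn}
For $n\in\omega$, an $n$-ary \emph{predicate lifting} is a natural transformation $\lambda:Hom(-,A^n)\Rightarrow Hom(T(-),A)$. A \emph{signature} $\Lambda$ is a set of predicate liftings. The modal language $\Lambda(\cL)$ extends $\cL$ by an $n$-ary connective $\heartsuit_\lambda$ for each $n$-ary $\lambda\in\Lambda$.
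\end{defn}
A \emph{rank-1 atom over $X$} is a formula $\heartsuit_\lambda(\pi_1,\dots,\pi_n)$ with all $\pi_i\in\cL(X)$. A \emph{rank-1 formula over $X$} has the form $\beta(\vec\theta)$, where $\beta(\vec z)\in\cL$ and $\vec\theta$ is a tuple of rank-1 atoms over $X$. Thus no variable of a rank-1 formula occurs outside a modality. The \emph{depth} of a formula is its maximal number of nested modalities.

\subsection{Semantics}
\begin{defn}
A \emph{$T$-model} $\langle S,\sigma,V\rangle$ consists of a nonempty set $S$ and maps $\sigma:S\to TS$ and $V:\mathsf P\to A^S$. The value $\norm\varphi:S\to A$ of a formula is given by $\norm p=V(p)$, by applying the operations of $\A$ pointwise, and by
\[
\norm{\heartsuit_\lambda(\varphi_1,\dots,\varphi_n)}=\lambda_S(\norm{\varphi_1},\dots,\norm{\varphi_n})\circ\sigma .
\]
A formula is \emph{valid in the model} if its value is constantly $1$, and \emph{valid} if it is valid in all $T$-models.
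\end{defn}
A \emph{morphism} of models is a map $f:S\to S'$ with $\sigma'\circ f=Tf\circ\sigma$ and $V'(p)\circ f=V(p)$ for all $p$. By naturality and induction, morphisms preserve the values of all formulas.

\begin{defn}
A \emph{marking over $X\subseteq\mathsf P$} is a map $m:S\to A^X$ with $S\ne\emptyset$. For $\pi\in\cL(X)$, let $\norm\pi^0_m(s)=\pi(m(s))$. For a rank-1 formula $\alpha$ over $X$, the map $\norm\alpha^1_m:TS\to A$ is given by
\[
\norm{\heartsuit_\lambda(\pi_1,\dots,\pi_n)}^1_m=\lambda_S(\norm{\pi_1}^0_m,\dots,\norm{\pi_n}^0_m)
\]
and by the pointwise operations. We say that $\pi$ or $\alpha$ is \emph{true under $m$} if its value is constantly $1$. The set of $\pi\in\cL(X)$ that are true under $m$ is denoted by $TPF(m)$.
\end{defn}
For a tuple $\vec\theta=(\theta_1,\dots,\theta_r)$ of rank-1 atoms over $X$, we put
\[
\vec\theta[m]=\{(\norm{\theta_1}^1_m(\delta),\dots,\norm{\theta_r}^1_m(\delta))\mid\delta\in TS\}\subseteq A^r .
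\]
Naturality gives, for each $f:S'\to S$,
\begin{equation}\label{eq:nat}
\norm\alpha^1_{m\circ f}=\norm\alpha^1_m\circ Tf .
\end{equation}
A substitution $\rho:X\to\Lambda(\cL)$ is understood to fix the variables outside $X$. On any model it induces the marking $m_\rho(s)(x)=\norm{\rho(x)}(s)$, and induction on formulas gives
\begin{equation}\label{eq:sub}
\norm{\pi\rho}=\norm\pi^0_{m_\rho},\qquad\norm{\alpha\rho}=\norm\alpha^1_{m_\rho}\circ\sigma .
\end{equation}

\subsection{Derivation systems}
\begin{defn}
A \emph{derivation system} $\bL$ consists of $\Ax$ and a set of further rules $\Gamma/\gamma$ in $\Lambda(\cL)$. A rule is a \emph{one-step rule} if $\Gamma\subseteq\cL$ and $\gamma$ has rank 1. We call $\bL$ a \emph{one-step system} if its further rules are one-step rules and include the congruence rules
\[
\frac{p_1\leftrightarrow q_1\quad\cdots\quad p_n\leftrightarrow q_n}{\heartsuit_\lambda(p_1,\dots,p_n)\leftrightarrow\heartsuit_\lambda(q_1,\dots,q_n)} .
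\]
\end{defn}
We write $\Gamma\vdash_\bL\varphi$ if $\varphi$ is the root of a well-founded tree built from members of $\Gamma$ by substitution instances of the rules of $\bL$. Derivations can be composed, and $\Gamma\vdash_\bL\varphi$ implies $\Gamma\rho\vdash_\bL\varphi\rho$. The system is \emph{sound} if all its theorems are valid, and \emph{complete} if all valid formulas are theorems.

\section{Soundness and Completeness}\label{sec4}
In this section, we prove that the transfer property is equivalent to \E. We first state the one-step conditions.

\subsection{One-step logic}
\begin{defn}
A one-step rule is \emph{one-step sound} if its conclusion is true under every marking over $\mathsf P$ under which its premises are true. A one-step system is \emph{one-step sound} if all its one-step rules are. It is \emph{one-step complete at} a marking $m$ if $TPF(m)\vdash_\bL\alpha$ for every rank-1 formula $\alpha$ true under $m$. It is \emph{one-step complete} if this holds at every marking over a finite set.
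\end{defn}
In \cite{ll}, markings over $\mathsf P$ are used in the last clause, and the two versions are equivalent. In one direction, restrict a marking to the variables of $\alpha$. In the other, extend a marking by the value $0$, and substitute $\bot$ for the new variables in the derivation.

\begin{defn}
The algebra $\A$, with the system $\Ax$, has the \emph{transfer property} if, for all $T$ and $\Lambda$, every one-step sound and one-step complete system is sound and complete.
\end{defn}

A general modal formula may have variables outside its modalities, whereas a rank-1 formula may not. The next definition accounts for these variables.

\begin{defn}
Let $m$ be a marking over a finite set $X$. A derivation system $\bL$ is \emph{one-step complete with parameters at $m$} if
\[
\vec\theta[m]\subseteq\forall\chi\quad\text{implies}\quad TPF(m)\vdash_\bL\chi(\vec\theta,\vec y)
\]
for every tuple $\vec\theta$ of rank-1 atoms over $X$ and every $\chi(\vec z,\vec y)\in\cL$ with $\vec y$ disjoint from $X$.
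\end{defn}

\begin{lem}[Parameter Lemma]
Assume \E. If $\bL$ is one-step complete at $m$, then it is one-step complete with parameters at $m$.
\end{lem}
\pf Let $\vec\theta[m]\subseteq\forall\chi$. For each $\beta(\vec z)\in\Th(\forall\chi)$, the rank-1 formula $\beta(\vec\theta)$ is true under $m$, and hence derivable from $TPF(m)$. By \E, there is a derivation of $\chi$ from $\Th(\forall\chi)$. Substituting $\vec\theta$ for $\vec z$ in it and composing the derivations gives $TPF(m)\vdash_\bL\chi(\vec\theta,\vec y)$. \epf

\subsection{Many-valued coalgebraic modal logic}
Let $\vec\psi=(\psi_1,\dots,\psi_k)$ be a tuple of modal formulas. Let $Q_{\vec\psi}\subseteq A^k$ be the nonempty set of all tuples of values that $\vec\psi$ takes at states of $T$-models. For any choice of distinct variables $x_1,\dots,x_k$, the inclusion $Q_{\vec\psi}\to A^k$ is a marking $m_{\vec\psi}$ over these variables. We call markings of this form \emph{realized}.

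\begin{lem}[Existence Lemma]
Let $\rho$ substitute $\psi_i$ for $x_i$. For every $\delta\in TQ_{\vec\psi}$ and every $v:\mathsf P\to A$, there are a $T$-model and a state $w$ such that
\[
\norm p(w)=v(p)\quad\text{and}\quad\norm{\theta\rho}(w)=\norm\theta^1_{m_{\vec\psi}}(\delta)
\]
for all $p\in\mathsf P$ and all rank-1 atoms $\theta$ over $\{x_1,\dots,x_k\}$.
\end{lem}
\pf For each $q\in Q_{\vec\psi}$, choose a model $\langle S_q,\sigma_q,V_q\rangle$ and a state $s_q$ at which $\vec\psi$ has the value $q$. Let $S$ be the disjoint union of the sets $S_q$ and a new point $w$, with injections $\iota_q:S_q\to S$. Define $j:Q_{\vec\psi}\to S$ by $j(q)=\iota_q(s_q)$, and put
\[
\sigma\circ\iota_q=T\iota_q\circ\sigma_q,\quad\sigma(w)=Tj(\delta),\quad V(p)\circ\iota_q=V_q(p),\quad V(p)(w)=v(p).
\]
Each $\iota_q$ is a morphism, so $m_\rho\circ j=m_{\vec\psi}$. By (\ref{eq:sub}) and (\ref{eq:nat}),
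\[
\norm{\theta\rho}(w)=\norm\theta^1_{m_\rho}(Tj(\delta))=\norm\theta^1_{m_{\vec\psi}}(\delta),
\]
as required. \epf

The next theorem adapts Pattinson's induction \cite{pattinson}. It needs no elimination condition.

\begin{thm}\label{thm:par}
Let $\A$ be any extended FL$_{ew}$-algebra. A derivation system $\bL$ that is one-step complete with parameters at every realized marking is complete.
\end{thm}
\pf We use induction on the depth $d$ of a valid formula $\varphi$. Let $\vec\psi$ list the arguments of its outermost modalities, and let $\vec p$ list its variables. Choose $\vec x$ disjoint from $\vec p$, and let $\rho$ substitute $\vec\psi$ for $\vec x$. Then $\varphi=\chi(\vec\theta,\vec p)\rho$ for some $\chi(\vec z,\vec p)\in\cL$ and some rank-1 atoms $\vec\theta$ over $\vec x$. Since $\varphi$ is valid, the Existence Lemma gives $\vec\theta[m_{\vec\psi}]\subseteq\forall\chi$.

If $d=0$, this says that $\models_\A\varphi$, so $\varphi$ is derivable in $\Ax$. If $d>0$, the hypothesis gives $TPF(m_{\vec\psi})\vdash_\bL\chi(\vec\theta,\vec p)$. Applying $\rho$, we obtain
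\[
\{\pi\rho\mid\pi\in TPF(m_{\vec\psi})\}\vdash_\bL\varphi .
\]
Each premise $\pi\rho$ has depth less than $d$ and is valid by the definition of $Q_{\vec\psi}$. By the induction hypothesis, all premises are theorems. Hence $\vdash_\bL\varphi$. \epf

To show that \E{} is necessary, we turn a relation into a modal logic. For nonempty $R\subseteq A^k$, let $T_R$ be the constant functor with value $R$. The $k$ projections $R\to A$ are nullary predicate liftings, and we write $\vec\heartsuit=(\heartsuit_1,\dots,\heartsuit_k)$ for their modalities. Let $\bL_R$ consist of $\Ax$, the congruence axioms $\heartsuit_i\leftrightarrow\heartsuit_i$, and the axioms $\beta(\vec\heartsuit)$ for $\beta\in\Th(R)$.

\begin{lem}[Coding Lemma]
The system $\bL_R$ is one-step sound and one-step complete for $T_R$. Moreover, for non-modal formulas $\Gamma\cup\{\varphi\}$ in the variables $\vec x,\vec y$,
\[
\Gamma(\vec\heartsuit,\vec y)\vdash_{\bL_R}\varphi(\vec\heartsuit,\vec y)\quad\text{implies}\quad\Th(R)\cup\Gamma\vdash\varphi .
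\]
\end{lem}
\pf Every rank-1 formula has the form $\beta(\vec\heartsuit)$. Under any marking, it is true iff $\beta\in\Th(R)$. This proves the first assertion.

For the second, replace $\heartsuit_i$ by $x_i$ throughout the derivation. Instances of rules of $\Ax$ remain instances of these rules, and the other axioms become members of $\Th(R)$. If two projections coincide and are treated as a single modality, use the variable of least index for it. In that case $x_i\leftrightarrow x_j\in\Th(R)$ for the indices concerned, so each formula and its renamed version are derivable from each other over $\Th(R)$. \epf

We can now prove the main theorem.

\begin{thm}\label{thm:main}
An extended FL$_{ew}$-algebra $\A$, with the system $\Ax$, has the transfer property if and only if \E{} holds. When \E{} holds, a one-step sound system is sound and complete as soon as it is one-step complete at the realized markings.
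\end{thm}
\pf The rules of $\Ax$ preserve the value $1$ at each state. By (\ref{eq:sub}), every instance of a one-step sound rule preserves validity in each model. Hence one-step sound systems are always sound. Under \E, completeness follows from the Parameter Lemma and Theorem~\ref{thm:par}.

Conversely, assume the transfer property. Take $\varphi(\vec x,\vec y)\in\cL$ and put $R=\forall\varphi$. If $R$ is empty, then $\bot\in\Th(R)$ and $\bot\vdash\varphi$. Otherwise, $\varphi(\vec\heartsuit,\vec y)$ is valid in all $T_R$-models. By the transfer property it is a theorem of $\bL_R$, and the Coding Lemma gives $\Th(R)\vdash\varphi$. \epf

\begin{cor}\label{cor:main}
\begin{enumerate}
\item If $\Ax$ is finitary or $\A$ is finite, the transfer property is equivalent to \Efin. If in addition $\Delta$ is a term function, it is equivalent to quantifier elimination for the first-order theory of $\A$.
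\item If $\Ax$ is strongly complete, the transfer property is equivalent to \Ecl.
\item If $\A$ has all canonical constants, and $\A$ is finite or $\Ax$ is strongly complete, then the transfer property holds.
\end{enumerate}
\end{cor}
\pf The equivalences with \Efin{} and \Ecl{} follow from Lemma~\ref{lem:E}. With $\Delta$, the formula $\neg\Delta\psi$ defines the complement of $\Sol(\psi)$. The definable relations are then those given by quantifier-free first-order formulas, and \Efin{} says that they are preserved by universal quantification. With constants, $\forall\varphi$ is the intersection of the sets $\Sol(\varphi(\vec x,\bar c_1,\dots,\bar c_l))$ over $\vec c\in A^l$, so \Ecl{} holds. \epf

In the algebras of \cite{ll}, every $\tau_c$ is a term function and the domain is finite. Every relation is therefore definable, and the completeness theorem of \cite{ll} is a special case of the corollary.

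When \Ecl{} fails, the one-step logic does not even determine the valid formulas. Indeed, suppose that $R=\forall\varphi$ is not closed. Then $R\neq\emptyset$ and $\Th(R)=\Th(\cl(R))$, so the same system is one-step sound and complete for both $T_R$ and $T_{\cl(R)}$. The formula $\varphi(\vec\heartsuit,\vec y)$ is valid for the first functor and not for the second. Example~\ref{eg:kripke} shows a failure of transfer for a monotone unary modality on Kripke frames.

\section{Algebras with the Transfer Property}\label{sec5}
We now evaluate the criterion. In each positive case we prove \Efin, and in each negative case we refute \Ecl. The results of this section therefore hold for every choice of $\Ax$.

\subsection{Finite algebras}
\begin{defn}
A finite algebra $\A$ is \emph{strongly homogeneous} if every homomorphism from a subalgebra of $\A$ into $\A$ extends to an automorphism of $\A$.
\end{defn}

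\begin{thm}\label{thm:fin}
\begin{enumerate}
\item A finite extended FL$_{ew}$-algebra with a disjunction has the transfer property if and only if it is strongly homogeneous.
\item It is decidable whether a finite extended FL$_{ew}$-algebra with finitely many operations has the transfer property.
\end{enumerate}
\end{thm}
\pf For the first part, let $\A$ be strongly homogeneous. By the Closure Lemma, $\cl(R)$ consists of the images of members of $R$ under automorphisms. Each $\forall\varphi$ is invariant under automorphisms, and hence closed.

Conversely, assume \Ecl, and let $h$ be a homomorphism from a subalgebra into $\A$. Let $\vec a$ enumerate the subalgebra, let $\vec b=h(\vec a)$, and let $\vec c\in A^l$ enumerate $A$. Choose $\varphi$ defining $\cl(\{\vec a\}\times A^l)$. Since $\vec a\in\forall\varphi$ and $\vec a\preceq\vec b$, we have $\vec b\in\forall\varphi$. In particular, $(\vec b,\vec c)\in\cl(\{\vec a\}\times A^l)$. By the Closure Lemma, $(\vec a,\vec d)\preceq(\vec b,\vec c)$ for some $\vec d$. The corresponding homomorphism extends $h$ and maps a subalgebra of $\A$ onto $\A$. As $\A$ is finite, it is an automorphism.

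For the second part, let $N=|A|$. The term functions of any given arity can be computed. It therefore suffices to show that a failure of \Efin{} with $l=1$ already occurs with $k\le N^{N+1}$. Given a failure, choose $\vec b\in\cl(\forall\varphi)\setminus\forall\varphi$. By the Closure Lemma, $\bigvee_{\vec a\in\forall\varphi}e_{\vec a}(\vec b)=1$. At most $N$ distinct values occur in this join, so $\vec b\in\cl(R)$ for some $R\subseteq\forall\varphi$ with $|R|\le N$.

Identify $x_i$ and $x_j$ whenever each tuple in $R\cup\{\vec b\}$ has equal entries at $i$ and $j$, and retain one coordinate from each class. This gives $\varphi'$, $R'$, and $\vec b'$ with at most $N^{N+1}$ coordinates, such that $R'\subseteq\forall\varphi'$ and $\vec b'\notin\forall\varphi'$. A formula in the retained variables is also a formula in $\vec x$, so $\vec b'\in\cl(R')$. Thus $\forall\varphi'$ is not closed. \epf

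For example, the G\"odel chain $0<a<b<1$ with $\Delta$ lacks the transfer property, since the isomorphism from $\{0,a,1\}$ to $\{0,b,1\}$ does not extend to an automorphism.

Without additional operations, we can drop the assumption of a disjunction. We use the following standard facts about an FL$_{ew}$-algebra with at most $N$ elements \cite{gjko}. Each $u^N$ is idempotent. Congruences correspond to filters, and these are the sets ${\uparrow}f$ with $f$ idempotent. Hence the algebra is simple iff $u^N=0$ for all $u\ne1$. In that case its subalgebras are simple, and $x^N\lor y^N$ is a disjunction. The identity $y\lor\neg(y^N)=1$ used below is the usual test for semisimplicity \cite{kowalski}.

\begin{thm}\label{thm:pure}
A finite FL$_{ew}$-algebra $\A$ without additional operations has the transfer property if and only if $\A\cong\mathbb B^n$ for some $n\ge1$ and some simple algebra $\mathbb B$ in which every isomorphism between subalgebras extends to an automorphism.
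\end{thm}
\pf First let $\A=\mathbb B^n$ with $\mathbb B$ simple. Under the identification of $A^k$ with $(B^k)^n$, the relations $\forall\varphi$ and $\Sol(\psi)$ of $\A$ are the $n$-th powers of those of $\mathbb B$. Thus $\A$ satisfies \Efin{} iff $\mathbb B$ does. By Theorem~\ref{thm:fin}, this holds iff $\mathbb B$ is strongly homogeneous. Subalgebras of $\mathbb B$ are simple, so homomorphisms from them into $\mathbb B$ are injective. Strong homogeneity is therefore the stated condition on $\mathbb B$.

It remains to show that \Ecl{} forces $\A$ to be a power of a simple algebra. Put $N=|A|$.

\emph{Step 1: $\A$ satisfies $y\lor\neg(y^N)=1$.} Let
\[
a=\bigwedge_{u\in A}(u\lor\neg(u^N)),\qquad\varphi(x,y)=x\to(y\lor\neg(y^N)).
\]
Then $a\in\forall\varphi$. A homomorphism from $\A$ onto a simple quotient sends $a$ to $1$. It therefore maps $\langle a\rangle$ onto the two-element algebra, which we may identify with the subalgebra $\{0,1\}$ of $\A$. Hence $a\preceq1$. By \Ecl{} we have $1\in\forall\varphi$, which is the required identity.

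\emph{Step 2: $\A$ is a product of simple algebras.} If $\A$ is not simple, choose an idempotent $f\ne0,1$. Step 1 gives $f\lor\neg f=1$. So $\neg f\neq 0$, and $\neg f=\neg f\odot(f\lor\neg f)=(\neg f)^2$. Consider the canonical map
\[
\A\to\A/{\uparrow}f\times\A/{\uparrow}\neg f .
\]
It is injective because the two filters intersect in $\{1\}$. It is surjective because $(u\odot f)\lor(v\odot\neg f)$ has the same image as $u$ in the first factor and as $v$ in the second. Both factors are nontrivial, are smaller than $\A$, and satisfy the identity of Step 1. Repeating the argument gives $\A\cong\mathbb B_1\times\dots\times\mathbb B_n$ with all factors simple.

\emph{Step 3: the factors are isomorphic.} Let $\mathbb B_1$ have the largest cardinality, and suppose that $\mathbb B_i\not\cong\mathbb B_1$. Then no subalgebra of $\mathbb B_i$ maps homomorphically onto $\mathbb B_1$. Let $\vec c\in B_1^l$ enumerate $B_1$. For each $\vec d\in B_i^l$, there is consequently a formula $\chi_{\vec d}$ with $\chi_{\vec d}(\vec d)=1$ in $\mathbb B_i$ and $\chi_{\vec d}(\vec c)\ne1$ in $\mathbb B_1$. The formula $\chi=\bigvee_{\vec d}(\chi_{\vec d})^N$ is constantly $1$ in $\mathbb B_i$, while $\chi(\vec c)=0$ in $\mathbb B_1$.

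Let $\varphi(x,\vec y)=x\lor\chi(\vec y)$, and let $a\in A$ have coordinate $0$ at $i$ and $1$ elsewhere. Then $a\in\forall\varphi$. The $i$-th projection maps $\langle a\rangle$ onto $\{0,1\}$ and shows that $a\preceq0$. By \Ecl{} we have $0\in\forall\varphi$. So $\chi$ is constantly $1$ in $\A$, and hence in $\mathbb B_1$, a contradiction. \epf

The algebras $\mathbb B$ in this theorem are the demi-semi-primal FL$_{ew}$-algebras in the terminology of \cite{quack}. They need not be semi-primal. For instance, take the lattice $0<a,b<c<1$ with $a,b$ incomparable, and put $u\odot v=0$ for $u,v\ne1$. Its proper subalgebras are $\{0,1\}$, $\{0,c,1\}$, $\{0,a,c,1\}$, and $\{0,b,c,1\}$. The automorphism exchanging $a$ and $b$ shows both that the theorem applies and that $\tau_a$ is not a term function.

\begin{cor}
Without additional operations, a finite Heyting algebra has the transfer property iff it is Boolean, and a finite FL$_{ew}$-chain has it iff every $\tau_c$ is a term function.
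\end{cor}
\pf The only simple Heyting algebra is the two-element one, which gives the first claim. A finite chain with the transfer property is simple and strongly homogeneous, and its only automorphism is the identity. Hence $\Sol(e_c)=\{c\}$ and $\tau_c=e_c^{|A|}$. Conversely, if all $\tau_c$ are term functions, then every relation is definable. \epf

\subsection{Continuous t-norms}
Let $\A$ now be the FL$_{ew}$-algebra on $[0,1]$ given by a continuous t-norm, without additional operations. Baaz and Veith \cite{bv} studied first-order quantifier elimination for these algebras and singled out the {\L}ukasiewicz, G\"odel, and product t-norms. Our conditions differ from theirs, because negated equations are not available and \Ecl{} permits infinitely many equations. We therefore prove both directions, using three classical facts.
\begin{itemize}
\item By the Mostert--Shields theorem (see \cite{hajek}), the idempotents form a closed subset of $[0,1]$, and $g\odot u=\min(g,u)$ for idempotent $g$. Call a maximal open interval $(e,f)$ without idempotents a \emph{component}. On $[e,f]$, the t-norm is isomorphic to the {\L}ukasiewicz or the product t-norm.
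\item By McNaughton's theorem \cite{mcn}, if $\ell$ is an affine function with integer coefficients, then $\min(1,\max(0,\ell))$ is a {\L}ukasiewicz term function on $[0,1]^k$.
\item A topologically closed subset of $\mathbb R^k$ that is first-order definable without parameters in $\langle\mathbb R,+,<,0,1\rangle$ is a finite union of solution sets of finite systems of weak linear inequalities with integer coefficients. If the constant $1$ is not used, the inequalities can be taken homogeneous. To see this, apply Fourier--Motzkin elimination and then take the closure of each nonempty piece, which makes its strict inequalities weak.
\end{itemize}
We also note that a map between G\"odel chains is a homomorphism iff it is monotone, preserves $0$ and $1$, and identifies distinct elements only by sending them to $1$.

\begin{thm}\label{thm:tnorm}
The FL$_{ew}$-algebra of a continuous t-norm has the transfer property if and only if the t-norm is isomorphic to the {\L}ukasiewicz, the G\"odel, or the product t-norm.
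\end{thm}
\pf We first prove \Efin{} for the three t-norms. Fix a formula $\varphi(\vec x,y)$.

In the {\L}ukasiewicz case, $\varphi$ is continuous, so $\forall\varphi$ is topologically closed. It is first-order definable in $\langle\mathbb R,+,<,0,1\rangle$, and is therefore built from inequalities $\ell\ge0$ by finite unions and intersections. Within the cube, such an inequality is defined by the term function $\min(1,\max(0,1+\ell))$. Hence $\forall\varphi$ is definable.

In the product case, for $Z\subseteq\{1,\dots,k\}$, let $C_Z$ be the set of tuples whose zero entries are exactly those indexed by $Z$. It is defined by $\bigwedge_{i\in Z}\neg x_i\land\bigwedge_{i\notin Z}\neg\neg x_i$. Use the coordinate $-\log u$ for each nonzero entry $u$. By induction on formulas, on each of $C_Z\times\{0\}$ and $C_Z\times(0,1]$, a formula is either identically $0$ or of the form $\exp(-F)$. Here $F$ is built from the coordinates and $0$ by $+,-,\min,\max$. In these coordinates, $\forall\varphi\cap C_Z$ is thus topologically closed and first-order definable in $\langle\mathbb R,+,<,0\rangle$. So it is built by finite unions and intersections from conditions
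\[
\prod_{i\notin Z}a_i^{m_i}\le\prod_{i\notin Z}a_i^{n_i}\qquad(m_i,n_i\in\omega).
\]
Each condition is defined by an implication. Taking the union over $Z$ shows that $\forall\varphi$ is definable.

In the G\"odel case, there are finitely many term functions of each arity. By the Closure Lemma, it suffices to show that $\vec a\in\forall\varphi$ and $\vec a\preceq\vec b$ imply $\vec b\in\forall\varphi$. Let $h:\langle\vec a\rangle\to\A$ send $\vec a$ to $\vec b$, and let $c\in[0,1]$. If $c$ is in the range of $h$, choose a preimage $d$. Otherwise, $h(u)<c<h(v)$ for two consecutive elements $u<v$ of the finite chain $\langle\vec a\rangle$. Choose $d\in(u,v)$ and extend $h$ by $d\mapsto c$, which again gives a homomorphism. In both cases $(\vec a,d)\preceq(\vec b,c)$, so $\varphi(\vec b,c)=1$.

We next refute \Ecl{} for all other continuous t-norms. Let $\varphi(x_1,x_2,y_1,y_2)$ be
\[
(y_2\to x_1)\lor(x_2\to y_1)\lor\big(((y_1\to y_2)\to y_2)\to(y_1\lor y_2)\big).
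\]
The pair of endpoints of any component $(e,f)$ belongs to $\forall\varphi$. Indeed, if neither of the first two disjuncts equals $1$, then $e<y_2$ and $y_1<f$. If $y_1\le y_2$, the third disjunct equals $1$. Otherwise $e<y_2<y_1<f$. In both kinds of component we then have $(y_1\to y_2)\to y_2=y_1$, and the third disjunct again equals $1$.

On the other hand, $(e',f')\notin\forall\varphi$ whenever there is an idempotent $g$ with $e'<g<f'$. To see this, take $y_1=g$ and $e'<y_2<g$. The first two disjuncts are less than $1$. Since $g\to y_2=y_2$, the third equals $g<1$.

A t-norm not isomorphic to one of the three has a component different from $(0,1)$, and its idempotents form a subalgebra that is a G\"odel chain. If some component $(e,f)$ has $f<1$, then $(e,f)\preceq(e,1)$, and the idempotent $f$ shows that $(e,1)\notin\forall\varphi$. Otherwise, the only component is $(e,1)$ with $e>0$, and every element of $[0,e]$ is idempotent. Then $(e,1)\preceq(e/2,1)$, and the idempotent $e$ shows that $(e/2,1)\notin\forall\varphi$. In either case, $\forall\varphi$ is not closed. \epf

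\section{Global Consequence and Finite Model Property}\label{sec6}
The preceding sections concern theorems. We now consider derivations from premises, for finite $\A$.
\begin{defn}
We write $\Gamma\models^g\varphi$ if $\varphi$ is valid in every $T$-model in which all members of $\Gamma$ are valid. The algebra $\A$ has the \emph{global transfer property} if $\Gamma\vdash_\bL\varphi$ is equivalent to $\Gamma\models^g\varphi$ for all $T$ and $\Lambda$, every one-step sound and one-step complete $\bL$, and every finite $\Gamma\cup\{\varphi\}\subseteq\Lambda(\cL)$.
\end{defn}
Let $R^*$ denote the set of images of members of $R$ under automorphisms of $\A$. Clearly $R^*\subseteq\cl(R)$. The next lemma uses an elimination procedure in the style of Pratt \cite{pratt}.

\begin{lem}[Elimination Lemma]
Let $\A$ be finite, with $\cl(R)=R^*$ for all $R$, and let $\bL$ be one-step complete. If $\Gamma$ is finite and $\Gamma\nvdash_\bL\varphi$, then some $T$-model with at most $|A|^n$ states validates $\Gamma$ but not $\varphi$. Here $n$ is the number of subformulas of $\Gamma\cup\{\varphi\}$ that are variables or begin with a modality.
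\end{lem}
\pf List the variables as $p_1,\dots,p_l$ and the subformulas beginning with a modality as $\mu_1,\dots,\mu_r$. Take new variables $z_1,\dots,z_r$, and let $\rho$ substitute $\mu_j$ for $z_j$. For a subformula $\psi$, obtain $\psi^\circ\in\cL$ by replacing each outermost occurrence of a $\mu_j$ by $z_j$. For $\mu_j=\heartsuit_\lambda(\psi_1,\dots,\psi_t)$, put $\theta_j=\heartsuit_\lambda(\psi_1^\circ,\dots,\psi_t^\circ)$. Thus $\psi^\circ\rho=\psi$ and $\theta_j\rho=\mu_j$.

Regard a nonempty $Q\subseteq A^{r+l}$ as an inclusion marking over $\vec z,\vec p$, and put $\vec\theta[\emptyset]=\emptyset$. By (\ref{eq:nat}), $\vec\theta[Q]$ is monotone in $Q$. Hence
\[
Q_0=\Sol\Big(\bigwedge\Gamma^\circ\Big),\qquad Q_{i+1}=Q_0\cap(\vec\theta[Q_i]\times A^l)
\]
defines a decreasing sequence. We claim that $\Gamma\vdash_\bL\pi\rho$ for every $\pi\in\Th(Q_i)$.

For $i=0$, this follows from $\Gamma^\circ\models_\A\pi$. Assume the claim for $i$. If $Q_i$ is empty, then $Q_{i+1}=Q_i$. Otherwise, let $\beta(\vec z)$ define $\cl(\vec\theta[Q_i])$. One-step completeness gives $\Th(Q_i)\vdash_\bL\beta(\vec\theta)$. Applying $\rho$ and the induction hypothesis, we get $\Gamma\vdash_\bL\beta\rho$. It remains to check that $\Gamma^\circ\cup\{\beta\}\models_\A\pi$ for $\pi\in\Th(Q_{i+1})$. Let $(\vec b,\vec c)\in Q_0$ with $\beta(\vec b)=1$. By the assumption on $\A$, there is an automorphism $g$ with $g(\vec b)\in\vec\theta[Q_i]$. Since $Q_0$ is invariant under automorphisms, $(g(\vec b),g(\vec c))\in Q_{i+1}$. So $\pi$ has value $1$ there, and hence at $(\vec b,\vec c)$. This proves the claim.

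The sequence stabilizes at a set $Q\subseteq\vec\theta[Q]\times A^l$. By the claim, $\varphi^\circ\notin\Th(Q)$, so $Q\neq\emptyset$. For $q=(\vec b,\vec c)\in Q$, choose $\sigma(q)\in TQ$ at which $\vec\theta$ has the value $\vec b$, and put $V(p_i)(q)=c_i$. Give all other variables the value $0$. Induction on subformulas shows that $\norm\psi(q)=\psi^\circ(q)$. The modal case is
\[
\norm{\mu_j}(q)=\norm{\theta_j}^1_Q(\sigma(q))=b_j=\mu_j^\circ(q),
\]
where the first equality uses the induction hypothesis for the arguments of $\mu_j$. This model validates $\Gamma$ because $Q\subseteq Q_0$, and it does not validate $\varphi$. \epf

\begin{thm}\label{thm:global}
For a finite extended FL$_{ew}$-algebra $\A$, the following are equivalent:
\begin{enumerate}
\item $\A$ has the global transfer property;
\item $\cl(R)=R^*$ for every $k$ and every $R\subseteq A^k$;
\item $\A$ has a disjunction and is strongly homogeneous.
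\end{enumerate}
\end{thm}
\pf The Closure Lemma shows that (3) implies (2). Conversely, assume (2). The relation $\{(u,v)\mid u=1\text{ or }v=1\}$ is invariant under automorphisms, so it is closed and hence definable. Applying (2) to $R=\{\vec a\}$, where $\vec a$ enumerates a subalgebra, gives strong homogeneity.

We saw in the proof of Theorem~\ref{thm:main} that one-step sound systems preserve validity in each model. Together with the Elimination Lemma, this shows that (2) implies (1).

Finally, assume (1), and let $\vec b\in\cl(R)$, so that $R\ne\emptyset$. Let $\vec c$ enumerate $A$ and put $\gamma=e_{(\vec b,\vec c)}$. The tuple $(\vec b,\vec c)$ satisfies $\Th(R)\cup\{\gamma\}$. By the Coding Lemma, $\gamma(\vec\heartsuit,\vec y)\nvdash_{\bL_R}\bot$. By (1), some $T_R$-model validates $\gamma(\vec\heartsuit,\vec y)$. Any state of it gives $\vec a\in R$ and $\vec d$ with $(\vec b,\vec c)\preceq(\vec a,\vec d)$. We have shown that whenever $\vec b\in\cl(R)$, some endomorphism $g$ of $\A$ satisfies $g(\vec b)\in R$.

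Apply this to $R=\{\vec c\}$ and $\vec b=h(\vec c)$, for an arbitrary endomorphism $h$. It gives a left inverse of $h$, so every endomorphism of $\A$ is an automorphism. The preceding paragraph now yields $\cl(R)\subseteq R^*$ for every $R$. \epf

In particular, the global transfer property holds for all the algebras of \cite{ll}, for every finite chain with canonical constants, and for the simple algebras $\mathbb B$ of Theorem~\ref{thm:pure}. The four-element Boolean algebra has the transfer property but not the global one, since it has a non-injective endomorphism.

\section{Concluding Remarks}\label{sec7}
We have characterized the extended FL$_{ew}$-algebras over which one-step soundness and completeness always imply completeness. The canonical model proof of \cite{ll} uses formulas that test for individual truth values. Such tests are not needed in general, and neither is finiteness. What is needed is the elimination of the variables that occur outside the modalities. For finite chains without additional operations, this turns out to force the presence of the tests, so the hypothesis of \cite{ll} is optimal in that class.

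The transfer property does not assert that a one-step sound and complete system exists for a given signature. Requiring one-step completeness at all markings can be restrictive. Over the G\"odel t-norm, for instance, markings of one variable $x$ with ranges $\{1/2\}$ and $(0,1]$ have the same true propositional facts. For the Kripke box, $\neg\neg\Box x$ is true under the first and not under the second, so no such system exists. This is why Theorems~\ref{thm:par} and \ref{thm:main} ask for one-step completeness only at realized markings.

Two questions remain open here. One is a structural description, beyond the criterion of Theorem~\ref{thm:main}, of all infinite BL-chains with the transfer property. The other is a version of Theorem~\ref{thm:global} for infinite algebras.

\appendix
\section{Examples of One-step Complete Systems}
The first example shows a failure of transfer on ordinary Kripke frames. The second gives a class of infinitely-valued logics to which the positive results apply.

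\begin{eg}\label{eg:kripke}\rm
Let $\A$ be the G\"odel chain $\{0,\frac12,1\}$ and let $T$ be the covariant powerset functor. Consider the monotone lifting
\[
\lambda_S(f)(Y)=\tfrac12\land\bigvee_{s\in Y}f(s),
\]
which is the fuzzy diamond on frames whose edges all have weight $\frac12$. Let $\bL$ contain all one-step sound rules. The map $h(u)=\neg\neg u$ is an idempotent endomorphism of $\A$, and $\lambda_S(h\circ f)=\lambda_S(f)$. Hence $\norm\alpha^1_m=\norm\alpha^1_{h\circ m}$ for every marking $m$.

The system $\bL$ is one-step complete. Let $\alpha$ be true under a marking $m$ over a finite set, and let $Q$ be the range of $m$. By the Closure Lemma, some $\psi\in TPF(m)$ defines $\cl(Q)=Q\cup h(Q)$. If $\psi$ is true under a marking $m'$ over the same variables, then $h\circ m'=h\circ m\circ j$ for some map $j$. By (\ref{eq:nat}), $\alpha$ is true under $m'$. Thus $\psi/\alpha$ is a rule of $\bL$.

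Nevertheless, the valid formula
\[
\heartsuit_\lambda\top\to(p\lor\neg p)
\]
is not derivable. Reinterpret the modality by $\lambda'_S(f)=h\circ\lambda_S(f)$. This applies $h$ to the value of every rank-1 formula, so all rules of $\bL$ remain one-step sound. Under the new interpretation, the displayed formula has value $\frac12$ at any state that has a successor and gives $p$ the value $\frac12$. Thus no one-step sound system for $\lambda$ is complete.
\end{eg}

\begin{eg}\rm
Let $\A$ be the {\L}ukasiewicz algebra on $[0,1]$, and let $\Ax$ be strongly complete, so that derivations may be infinite. Suppose that all liftings in $\Lambda$ are nonexpansive for the supremum metric, as in \cite{ws}. This includes the box and diamond on crisp or fuzzy frames, and the expected value on discrete distributions. Let $\bL$ contain all one-step sound rules with finitely many premises. We show that $\bL$ is one-step complete.

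Let $\alpha$ be true under $m:S\to[0,1]^k$. The value of $\alpha$ is a Lipschitz function of the marking, with a constant $K\ge1$ that depends only on $\alpha$. For $n\geq1$, take a rational grid of mesh at most $1/(K(n+1))$. The union of the closed grid cubes that meet the range of $m$ is defined by some $\psi_n\in TPF(m)$, as in the proof of Theorem~\ref{thm:tnorm}. Any marking that makes $\psi_n$ true is within one mesh of a marking of the form $m\circ j$. By (\ref{eq:nat}), it gives $\alpha$ values of at least $1-\frac1{n+1}$. Hence
\[
\frac{\psi_n}{\neg\alpha\to\alpha^n}
\]
is a rule of $\bL$. Since $\{\neg x\to x^n\mid n\ge1\}\models_\A x$, which is the infinitary rule used in \cite{ht}, we obtain $TPF(m)\vdash_\bL\alpha$. By Theorem~\ref{thm:tnorm}, $\bL$ is sound and complete.
\end{eg}

\end{document}
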